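\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Quadratic Convergence without Nondegeneracy\\ for a Riemannian Approach to Clustering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of $f(X)+\lambda\|X\|_1$ over the manifold of $n\times q$ matrices whose columns are orthonormal and whose column space contains a given positive vector. Huang, Wei, Gallivan and Van Dooren proposed this clustering model together with an inexact accelerated proximal gradient method, and proved that the accumulation points of its safeguard iterates are stationary. For related methods, convergence of the whole sequence is now known, at a rate that is sublinear when the Kurdyka--\L ojasiewicz exponent exceeds $1/2$. We add an extrapolation stage to the method. Under the original assumption, all accumulation points are still stationary. If $f$ is semialgebraic or real analytic, as in all the clustering models, then from every initial point the whole sequence converges R-quadratically to a stationary point. No condition is imposed on the limit: it need not be isolated, and its exponent is arbitrary. Accuracy $\epsilon$ is reached with finitely many tangent-space subproblems and $O(\log\log(1/\epsilon))$ further gradients, soft-thresholdings and linear least-squares solves, with constants that depend on the instance. A lower bound shows that this dependence on $\epsilon$ is optimal for the class considered.
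\end{abstract}

\section{Introduction}

Many models in data analysis ask for a sparse matrix with orthonormal columns, and so lead to nonsmooth optimization on a Riemannian manifold. A standard tool is the manifold proximal gradient method (ManPG)~\cite{CMSZ}, which solves a convex subproblem on a tangent space and retracts the solution to the manifold.

In this paper we consider the model of Huang, Wei, Gallivan and Van Dooren~\cite{HWGV},
\begin{equation}\label{prob}
\min_{X\in\mathcal F_v} f(X)+\lambda\|X\|_1,\qquad
\mathcal F_v=\{X\in\R^{n\times q}: X^TX=I_q,\ v\in\mathrm{span}(X)\},
\end{equation}
where $v$ has positive entries, $\lambda\ge0$, and $\nabla f$ is Lipschitz continuous. They show that $\mathcal F_v$ is a compact embedded submanifold, and they solve~\eqref{prob} by an accelerated ManPG with inexact subproblems and a periodic safeguard. Their main convergence result~\cite[Theorem~4.1]{HWGV} says that every accumulation point of the safeguard iterates is stationary. It gives neither convergence of the iterates nor a rate. Our aim is to obtain both, with a rate that does not deteriorate at degenerate solutions.

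\subsection{Applications}

The following instances of~\eqref{prob} are taken from~\cite{HWGV}. In each of them $f$ is a polynomial, so our results hold for all data and all $\lambda\geq0$.

\begin{example}[$k$-means]
For a data matrix $A$, take $v=\mathbf 1_n$ and $f(X)=\|A-XX^TA\|_F^2$.
\end{example}

\begin{example}[Community detection]
For a modularity matrix $M$, take $v=\mathbf 1_n$ and $f(X)=-\trace(X^TMX)$.
\end{example}

\begin{example}[Normalized cut]
For an affinity matrix $W$ with degree matrix $D$, take $v=D^{1/2}\mathbf 1_n$ and $f(X)=-\trace(X^TD^{-1/2}WD^{-1/2}X)$.
\end{example}

\paragraph{Degeneracy in Problem~\eqref{prob}.}
A matrix in $\mathcal F_v$ that encodes a clustering has $n$ nonzero entries, whereas the normal spaces of $\mathcal F_v$ have dimension $n+q(q-1)/2$. For $q\ge2$, a basis of the normal space therefore becomes linearly dependent when it is restricted to the support. Thus the rank condition used to prove superlinear convergence of the Riemannian proximal Newton method~\cite{SAHJV} fails at every exact clustering.

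The objective can also be flat. Suppose that $\hat X\in\mathcal F_v$ has no zero entry and that $f(X)=\|X-\hat X\|_F^4-\lambda\inner{\mathrm{sign}(\hat X)}{X}$. Near $\hat X$, an exact ManPG step has length $O(\|X-\hat X\|_F^3)$, so the distance to $\hat X$ after $k$ steps is at least of order $k^{-1/2}$.

\subsection{Our contribution}

We keep the subproblem and the inexactness test of~\cite{HWGV}, and we add a safeguarded extrapolation stage. This stage follows a stationary point of a slightly perturbed problem while the size of the perturbation is repeatedly squared. The results hold on compact submanifolds with a general convex Lipschitz regularizer.

\begin{itemize}
\item Under the assumption of~\cite{HWGV}, every accumulation point is stationary, and an $\epsilon$-stationary point is found within $O(\epsilon^{-2})$ descent steps (Theorem~\ref{thm:main}(i)).
\item If the data are also globally subanalytic, then the whole sequence converges to a stationary point $x_*$, and
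\[
\|x_k-x_*\|\le \exp(-c\,2^k)\quad\text{for some $c>0$ and all large }k
\]
(Theorem~\ref{thm:main}(ii)). The work per iteration is bounded in $k$. We assume no constraint qualification, strict complementarity, second-order condition, error bound or isolation of $x_*$. Only values and gradients of $f$ are used.
\item No deterministic method that uses values and gradients of $f$ on the manifold can improve on the resulting order $\log\log(1/\epsilon)$ for all analytic instances (Theorem~\ref{thm:lower}).
\end{itemize}

The theorem concerns the extended method, not the unmodified algorithm of~\cite{HWGV}. As with other local rates, its constants and the index at which the rate sets in depend on the instance, and we give no bound on them. The analysis is in exact arithmetic. An extrapolation step involves dense least-squares problems with $nq$ unknowns, and we make no claim about practical running time.

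\subsection{Related work}

The safeguarded accelerated ManPG originates in~\cite{HW19}. Worst-case bounds for inexact variants of ManPG are proved in~\cite{HLQP,ZYMX,Zhang}, and a single-loop method with $O(\epsilon^{-2})$ iterations is given in~\cite{SDH}. Convergence of the whole sequence under a Kurdyka--\L ojasiewicz (KL) property is established in~\cite{HW22,HW23,HLQP,Zhang}. To our knowledge these are the strongest results for ManPG-type methods that allow degenerate limits. Their rates are of the type found in~\cite{AB}: linear when the KL exponent $\theta$ equals $1/2$, and a power of $1/k$ when $\theta>1/2$. The classical bound in the latter case is $O(k^{-(1-\theta)/(2\theta-1)})$.

Faster rates are known under additional structure. The method of~\cite{SAHJV} is superlinear under nondegeneracy conditions that include the rank condition above. For smooth functions with fourth-order growth, adaptive step sizes give a nearly linear local rate~\cite{DDJ}. Tensor methods are superlinear on uniformly convex problems if their order is high enough~\cite{DN}, but each step minimizes a model of high degree. For an explicitly given semialgebraic problem, solutions can also be approximated very accurately by real algebraic methods~\cite{Ren}. These work on the defining polynomials, and they do not apply when $f$ is analytic or is accessed through its gradient.

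Several ingredients of our method are borrowed. The closest idea is the power series endgame of Morgan, Sommese and Wampler~\cite{MSW}, which finds a singular endpoint of a homotopy path of a complex analytic system by fitting a fractional power series. Fractional reparametrizations of the central path play a similar role for degenerate complementarity problems~\cite{SWM} and semidefinite programs~\cite{BM}. Choosing a homotopy by Sard's theorem goes back to~\cite{CMY}. The simultaneous tilt and shift that we use is the perturbation whose generic behavior is studied in~\cite{DIL}. Our residual is a variant of Robinson's normal map~\cite{Rob}, and our corrector is a Gauss--Newton step with Steffensen's choice of difference increment. The lower bound is an analogue of the order barriers for scalar root finding~\cite{BWW}. What is new here is a method for the nonsmooth, nonconvex manifold problem that combines these ideas with descent steps and provably converges quadratically on every subanalytic instance.

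\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and assumptions. Section~\ref{sec:structure} describes the stationary points of the perturbed problems. Section~\ref{sec:method} presents the method and proves the main theorem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $\M$ be a compact smooth embedded submanifold of $\R^d$. Vectors carry the Euclidean norm, and linear and bilinear maps carry the operator norm. The tangent and normal spaces at $x$ are $\T_x\M$ and $\N_x\M$, and the orthogonal projections onto them are $P_{\T_x}$ and $P_{\N_x}$. We study
\begin{equation}\label{prob2}
\min_{x\in\M}F(x):=f(x)+g(x),
\end{equation}
where $f$ is differentiable near $\M$ and $g:\R^d\to\R$ is convex. The first assumption is~\cite[Assumption~4.1]{HWGV}. It is in force throughout.

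\begin{assumption}\label{as1}
The Euclidean gradient $\nabla f$ is Lipschitz continuous on $\M$, and $g$ is $L_g$-Lipschitz for some $L_g>0$.
\end{assumption}

In particular $F$ is Lipschitz on $\M$. As in~\cite{HLQP}, a point $x\in\M$ is \emph{$\epsilon$-stationary} if there are $x'\in\R^d$ and $\zeta\in\partial g(x')$ with
\[
\|x'-x\|\le\epsilon,\qquad \|P_{\T_x}(\nabla f(x)+\zeta)\|\le\epsilon .
\]
It is \emph{stationary} if this holds with $\epsilon=0$, that is, if $0\in P_{\T_x}\partial F(x)$. The map $\partial g$ is bounded and has a closed graph. Hence a limit of $\epsilon_k$-stationary points with $\epsilon_k\to0$ is stationary.

We fix $\mu>0$ and write
\[
\Prox(z)=\mathop{\rm argmin}_{x\in\R^d}\Big\{g(x)+\frac1{2\mu}\|x-z\|^2\Big\},\qquad
\zeta(z)=\frac{z-\Prox(z)}{\mu}.
\]
The map $\Prox$ is nonexpansive, $\zeta(z)\in\partial g(\Prox(z))$, and $\|\zeta(z)\|\le L_g$. For $g=\lambda\|\cdot\|_1$, the map $\Prox$ is soft-thresholding.

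Two maps into $\M$ are used. The first is a smooth retraction $R$ defined on the whole tangent bundle, so that $R_x(0)=x$ and $\D R_x(0)=\mathrm{id}$. The second is a map $r:\R^d\to\M$ that is smooth near $\M$ and is the identity on $\M$. By compactness there is $C_r$ such that
\begin{equation}\label{eq:r}
\|r(y)-x\|\le C_r\|y-x\|\qquad\text{for all }x\in\M,\ y\in\R^d.
\end{equation}
For $\M=\mathcal F_v$ we have $d=nq$, and formulas for $P_{\T_x}$ and $R$ are given in~\cite[Section~3]{HWGV}. Following the construction there, we take
\begin{equation}\label{eq:rFv}
r(Y)=\frac{v\omega^T}{\|v\|}+U(I_q-\omega\omega^T),\qquad U=Y(Y^TY)^{-1/2},\quad \omega=\frac{U^Tv}{\|U^Tv\|}.
\end{equation}
Where this formula is undefined, $r(Y)$ is a fixed point of $\mathcal F_v$.

A set or a map is called \emph{definable} if it is globally subanalytic. This class contains all semialgebraic sets and maps, and the restrictions of real analytic maps to compact subanalytic sets.

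\begin{assumption}\label{as2}
The manifold $\M$, the maps $g$ and $r$, and the restriction of $\nabla f$ to $\M$ are definable.
\end{assumption}

For Problem~\eqref{prob} with the map~\eqref{eq:rFv}, Assumption~\ref{as2} holds whenever $f$ is semialgebraic or is real analytic near $\mathcal F_v$. We use the following standard facts; see~\cite{vdDM,Val}.

\begin{itemize}
\item[(D1)] A set described by a first-order formula in definable sets and maps is definable. A definable subset of $\R$ is a finite union of points and intervals.
\item[(D2)] A definable map on a definable smooth manifold is $C^2$ outside a closed definable subset of smaller dimension. Definable maps do not increase dimension. For a definable subset of $\R^N$, it is equivalent to have dimension less than $N$, to have measure zero, and to be nowhere dense.
\item[(D3)] If $(Z_s)_{0<s<s_0}$ is a definable family of nonempty finite sets, then there are definable maps $z_1,\dots,z_L$ with $Z_s=\{z_1(s),\dots,z_L(s)\}$ for all small $s>0$.
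\item[(D4)] (Puiseux's lemma.) If $\varphi:(0,s_0)\to\R$ is bounded and definable, then for some integer $m\ge1$ the function $\tau\mapsto\varphi(\tau^m)$ is given by a convergent power series for small $\tau>0$. Consequently, every positive definable function exceeds some integer power $s^\kappa$ for all small $s>0$.
\end{itemize}

\section{Stationary Points of the Perturbed Problems}\label{sec:structure}

In this section we show that almost every ray of perturbations removes all degeneracy, and that the conditioning deteriorates only polynomially as the perturbation vanishes.

Given a direction $u=(a,b)\in\R^d\times\R^d$ and $s\ge0$, define
\[
F_s(x)=f(x)-s\inner{a}{x}+g(x+sb).
\]
The dependence on $u$ is suppressed. For $z\in\R^d$, put $\chi_s(z)=r(\Prox(z)-sb)\in\M$ and define the \emph{residual}
\begin{equation}\label{eq:Psi}
\Psi_s(z)=\Big(P_{\T_x}\big(\nabla f(x)-sa+\zeta(z)\big),\ \Prox(z)-sb-x\Big)\in\R^{2d},\qquad x=\chi_s(z).
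\end{equation}
An evaluation of $\Psi_s$ costs one evaluation each of $\Prox$, $r$, $\nabla f$ and a tangent projection. Taking $x'=\Prox(z)$ in the definition of $\epsilon$-stationarity shows that, for $\|u\|\le1$,
\begin{equation}\label{eq:cert}
\chi_s(z)\ \text{is $\big(\|\Psi_s(z)\|+s\big)$-stationary for }F.
\end{equation}

We call $u$ \emph{regular} if the following holds for all sufficiently small $s>0$: near each of its zeros, $\Psi_s$ is $C^2$ and has an injective derivative.

\begin{theorem}\label{thm:generic}
Under Assumption~\ref{as2}, all directions outside a nowhere dense set of measure zero in $\R^{2d}$ are regular.
\end{theorem}

\begin{proof}
Let $\mathcal W=\{(x,\nu,z):x\in\M,\ \nu\in\N_x\M,\ z\in\R^d\}$. This is a definable smooth manifold of dimension $2d$. Consider the definable map
\[
\Phi:\mathcal W\to\R^{2d},\qquad \Phi(x,\nu,z)=\big(\nabla f(x)+\zeta(z)+\nu,\ \Prox(z)-x\big).
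\]
By (D2) there are definable open sets $\M^\circ\subseteq\M$ and $E^\circ\subseteq\R^d$, with complements of smaller dimension, on which $\nabla f|_\M$ and $\Prox$, respectively, are $C^2$. Let $\mathcal W^\circ$ be the part of $\mathcal W$ where $x\in\M^\circ$ and $z\in E^\circ$. Let $\Delta$ be the union of $\Phi(\mathcal W\setminus\mathcal W^\circ)$ and the set of critical values of $\Phi|_{\mathcal W^\circ}$. The first set has dimension less than $2d$. The second has measure zero by Sard's theorem. Hence $\Delta$ is a definable null set.

Let $B$ be the definable set of those $u$ for which $su\in\Delta$ for arbitrarily small $s>0$. If $u\in B$, then (D1) gives $su\in\Delta$ for all small $s>0$. Thus $B\subseteq\bigcup_{l=1}^\infty l\Delta$. So $B$ is a null set, and it is nowhere dense by (D2).

Now let $u\notin B$, and let $s>0$ be so small that $su\notin\Delta$. Define $\iota:\R^d\to\mathcal W$ by
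\[
\iota(z)=\Big(x,\ P_{\N_x}\big(sa-\nabla f(x)-\zeta(z)\big),\ z\Big),\qquad x=\chi_s(z).
\]
Comparison with~\eqref{eq:Psi} gives
\[
\Psi_s=\Phi\circ\iota-su .
\]
Let $\Psi_s(\bar z)=0$. Then $\Phi(\iota(\bar z))=su\notin\Delta$, so $\iota(\bar z)\in\mathcal W^\circ$ and $\D\Phi(\iota(\bar z))$ is invertible. Moreover $\Prox(\bar z)-sb\in\M$, so $r$ is smooth near this point. Therefore $\iota$ and $\Psi_s$ are $C^2$ near $\bar z$. The derivative of $\iota$ is injective because its last component is the identity. Hence $\D\Psi_s$ is injective at $\bar z$, and so also near $\bar z$.
\end{proof}

The zeros of $\Psi_s$ will be computed with the finite-difference Gauss--Newton map
\begin{equation}\label{eq:GN}
G_s(z)=z-J^\dagger\Psi_s(z),\qquad J\mathbf e_i=\frac{\Psi_s(z+h\mathbf e_i)-\Psi_s(z)}{h},\qquad h=\|\Psi_s(z)\|.
\end{equation}
Here $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis and $J^\dagger$ is the pseudoinverse of the $2d\times d$ matrix $J$. We set $G_s(z)=z$ if $h=0$.

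\begin{theorem}\label{thm:branches}
Suppose that Assumption~\ref{as2} holds and that $u$ is regular. There are $s_0\in(0,1)$, positive integers $m,K,K'$, and maps $z_1,\dots,z_L:[0,s_0)\to\R^d$ with the following properties for all $s\in(0,s_0)$.
\begin{itemize}
\item[(i)] The zeros of $\Psi_s$ are $z_1(s),\dots,z_L(s)$. Each map $\tau\mapsto z_l(\tau^m)$, $\tau\ge0$, extends analytically to a neighborhood of $0$. The point $\bar x_l:=\Prox(z_l(0))$ lies in $\M$.
\item[(ii)] If $e:=\|z-z_l(s)\|\le s^K$, then $\|\Psi_s(z)\|\le s^{-K}e$ and $\|G_s(z)-z_l(s)\|\le s^{-K}e^2$.
\item[(iii)] If $\|\Psi_s(z)\|\le s^{K'}$, then $\|z-z_l(s)\|\le s^{K+2}$ for some $l$.
\end{itemize}
\end{theorem}

\begin{proof}
We decrease $s_0$ finitely many times in the course of the proof. Let $Z_s$ be the zero set of $\Psi_s$. It is nonempty. Indeed, a minimizer $x$ of $F_s$ on $\M$ admits $\zeta\in\partial g(x+sb)$ with $P_{\T_x}(\nabla f(x)-sa+\zeta)=0$, and then $x+sb+\mu\zeta\in Z_s$.

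The second component of~\eqref{eq:Psi} and the bound $\|z-\Prox(z)\|\le\mu L_g$ give
\begin{equation}\label{eq:bounded}
\dist(z,\M)\le\|\Psi_s(z)\|+s\|b\|+\mu L_g .
\end{equation}
Fix $s$ and consider a sequence along which $\Psi_s$ tends to $0$. It is bounded by~\eqref{eq:bounded}. Each of its accumulation points $\bar z$ satisfies $\Prox(\bar z)-sb\in\M$, so $\Psi_s$ is continuous at $\bar z$. We conclude that
\begin{equation}\label{eq:proper}
\text{every sequence along which $\Psi_s\to0$ has an accumulation point in $Z_s$.}
\end{equation}

(i) By~\eqref{eq:proper}, $Z_s$ is compact. For small $s$ its points are isolated, because $u$ is regular. Hence $Z_s$ is finite, and (D3) provides the maps $z_l$. They are bounded by~\eqref{eq:bounded}. Apply (D4) to all their coordinates, let $m$ be a common multiple of the resulting integers, and define $z_l(0)$ by continuity. Finally, $\bar x_l$ is the limit of the points $\Prox(z_l(s))-sb\in\M$.

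(ii) Consider the numbers $\rho\in(0,1]$ such that the following holds for every $\bar z\in Z_s$. The map $\Psi_s$ is $C^2$ on the open ball of radius $\rho$ about $\bar z$, and
\begin{equation}\label{eq:rho}
\|\D\Psi_s\|\le1/\rho\ \text{ and }\ \|\D^2\Psi_s\|\le1/\rho\ \text{ on this ball},\qquad \sigma_{\min}(\D\Psi_s(\bar z))\ge\rho .
\end{equation}
This property passes to smaller values of $\rho$. It holds for some $\rho>0$, since $u$ is regular and $Z_s$ is finite. The supremum of these numbers is thus a positive definable function of $s$. By (D4) there is an integer $\kappa\ge1$ such that~\eqref{eq:rho} holds with $\rho=s^\kappa$ for all small $s$.

Put $K=3\kappa+1$ and assume $s\le1/(6\sqrt d)$. Let $\bar z=z_l(s)$, $A=\D\Psi_s(\bar z)$ and $e=\|z-\bar z\|\le s^K=s\rho^3$. By~\eqref{eq:rho},
\begin{equation}\label{eq:taylor}
h=\|\Psi_s(z)\|\le e/\rho,\qquad \|\Psi_s(z)-A(z-\bar z)\|\le e^2/(2\rho).
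\end{equation}
The first inequality proves the first claim. The second claim is trivial if $e=0$. If $e>0$, then $h\ge\rho e-e^2/(2\rho)>0$, so $J$ is defined. All segments $[z,z+h\mathbf e_i]$ lie within distance $e+h\le2e/\rho<\rho$ of $\bar z$. Each column of $J-A$ therefore has norm at most $2e/\rho^2$, and
\[
\|J-A\|\le 2\sqrt d\,e/\rho^2\le2\sqrt d\,s\rho\le\rho/2 .
\]
Thus $J$ has full column rank and $\|J^\dagger\|\le2/\rho$. Using $J^\dagger J=I$ and~\eqref{eq:taylor}, we get
\[
\|G_s(z)-\bar z\|=\big\|J^\dagger\big(J(z-\bar z)-\Psi_s(z)\big)\big\|
\le\frac2\rho\Big(\frac{2\sqrt d\,e^2}{\rho^2}+\frac{e^2}{2\rho}\Big)
\le\frac{6\sqrt d\,e^2}{\rho^3}\le s^{-K}e^2 .
\]

(iii) The function $s\mapsto\inf\{\|\Psi_s(z)\|:\dist(z,Z_s)\ge s^{K+2}\}$ is definable, and it is positive by~\eqref{eq:proper}. By (D4) it exceeds $s^{K'}$ for some integer $K'\geq 1$ and all small $s$.
\end{proof}

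\section{An Extrapolated Manifold Proximal Gradient Method}\label{sec:method}

\subsection{Algorithm description}

\paragraph{Descent steps.}
Let $\|u\|\le1$, $s\in[0,1]$ and $x\in\M$. The ManPG subproblem for $F_s$ at $x$ is
\[
\min_{\eta\in\T_x\M}\ \inner{\nabla f(x)-sa}{\eta}+\frac1{2\mu}\|\eta\|^2+g(x+sb+\eta).
\]
A multiplier $\nu\in\N_x\M$ for the constraint $\eta\in\T_x\M$ determines the vectors
\begin{equation}\label{eq:zw}
z=x+sb-\mu\big(P_{\T_x}(\nabla f(x)-sa)-\nu\big),\qquad w=\Prox(z)-sb-x,\qquad \eta=P_{\T_x}w .
\end{equation}
An exact multiplier gives $w=\eta$. We accept any multiplier that passes the test of~\cite[Section~4.1]{HWGV},
\begin{equation}\label{eq:inexact}
\|w-\eta\|\le\sqrt{4\mu^2L_g^2+\|\eta\|^2/2}-2\mu L_g .
\end{equation}
Let $\alpha$ be the first of the numbers $1,\frac12,\frac14,\dots$ for which
\begin{equation}\label{eq:armijo}
F_s(R_x(\alpha\eta))\le F_s(x)-\frac{\alpha}{8\mu}\|\eta\|^2 .
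\end{equation}
A \emph{descent step for $F_s$ with base point $x$} moves to $x^+=R_x(\alpha\eta)$, or to any other point $x^+\in\M$ with $F_s(x^+)\le F_s(R_x(\alpha\eta))$. The second option allows the momentum iterations of~\cite{HWGV}: the passage from one safeguard iterate to the next is a descent step in this sense when the line search is run until~\eqref{eq:armijo} holds.

\paragraph{Extrapolation.}
Algorithm~\ref{alg:ex} tries to pass from an approximate zero of $\Psi_s$ to an approximate zero of $\Psi_{s^2}$. It computes zeros for several parameters very close to $s$, and it extrapolates them by a polynomial in the variable $s^{1/p}$. One call uses $O(p^2\log(2p))$ least-squares solves and $O(dp^2\log(2p))$ residual evaluations, independently of $s$.

\begin{algorithm}[ht]
\caption{Extrapolation}\label{alg:ex}
\begin{algorithmic}[1]
\Require $z\in\R^d$, $s\in(0,1/4]$, a direction $u$, an integer $p\ge1$;
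\State $\tau=s^{1/p}$;
\For{$i=0,\dots,p^2$}
\State $\tau_i=\tau(1-is^p)$ and $s_i=\tau_i^p$;
\State Starting from $z$, apply the map $G_{s_i}$ a total of $\lceil\log_2(3p^3)\rceil$ times, and call the result $\hat z_i$;
\EndFor
\State \Return $\displaystyle z^+=\sum_{i=0}^{p^2}\hat z_i\prod_{i'\ne i}\frac{\tau^2-\tau_{i'}}{\tau_i-\tau_{i'}}$;
\end{algorithmic}
\end{algorithm}

\paragraph{The method.}
Algorithm~\ref{alg:main} works in rounds. Each round continues an ordinary descent run on $F$, whose current point is $y$, and then attempts to extrapolate. An extrapolated point is accepted if, with $x=\chi_s(z)$ and $x^+=\chi_{s^2}(z^+)$,
\begin{equation}\label{eq:test}
\|\Psi_{s^2}(z^+)\|\le s^2,\qquad \|x^+-x\|\le s^{1/(2p)},\qquad F(x^+)\le F(y)+s^{1/(2p)} .
\end{equation}
The iterates $x_0,x_1,x_2,\dots$ are the points recorded in Steps~\ref{st:descent} and~\ref{st:accept}, in the order of recording.

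\begin{algorithm}[ht]
\caption{Extrapolated manifold proximal gradient method}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\M$, $\mu>0$, a schedule $(u_j,p_j)_{j\ge1}$ with $\|u_j\|\le1$ and $p_j\in\{1,\dots,j\}$;
\State $y=x_0$;
\For{$j=1,2,\dots$}
\State $(u,p)=(u_j,p_j)$ and $s=\delta_j:=2^{-1-\sqrt j}$;
\State\label{st:descent} Take $2^j$ descent steps for $F$ from $y$, record their base points, and replace $y$ by the final point;
\State\label{st:pert} Keeping $y$ fixed, take $2^j$ descent steps for $F_s$ from $y$, and let $z$ be the vector in~\eqref{eq:zw} for a step with the smallest $\|\eta\|$;
\Loop\label{st:loop}
\State Compute $z^+$ by Algorithm~\ref{alg:ex} with input $(z,s,u,p)$;
\If{\eqref{eq:test} holds}
\State\label{st:accept} Record $\chi_{s^2}(z^+)$ and replace $(z,s)$ by $(z^+,s^2)$;
\Else
\State Leave the loop and start the next round;
\EndIf
\EndLoop
\EndFor
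\end{algorithmic}
\end{algorithm}

A schedule is \emph{admissible} if there is a regular $u$ such that, for every $p\ge1$, the pair $(u,p)$ occurs infinitely often. No knowledge of the problem is needed to choose one. Let $(l_j)$ be the sequence $1;\,1,2;\,1,2,3;\dots$. Under Assumption~\ref{as2}, Theorem~\ref{thm:generic} gives two choices.
\begin{itemize}
\item Draw one $u$ uniformly from the unit ball and put $(u_j,p_j)=(u,l_j)$. This schedule is admissible with probability one.
\item List all pairs of a rational point of the unit ball and a positive integer, so that the integer in the $l$-th pair is at most $l$. Let $(u_j,p_j)$ be the $l_j$-th pair. This deterministic schedule is admissible for every instance, because a nowhere dense set cannot contain all rational points of a ball.
\end{itemize}

\subsection{Global convergence analysis}

Lemma~\ref{lem:descent} collects the properties of a descent step. Part~(i) is essentially~\cite[Lemmas~4.1 and~4.2]{HWGV}. We include a proof because the constants must be uniform in the perturbation.

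\begin{lemma}\label{lem:descent}
There are $c,C>0$, independent of $x\in\M$, $\|u\|\le1$ and $s\in[0,1]$, such that every descent step satisfies the following.
\begin{itemize}
\item[(i)] $\alpha\ge c$ and $F_s(x^+)\le F_s(x)-c\|\eta\|^2$.
\item[(ii)] $\|\chi_s(z)-x\|+\|\Psi_s(z)\|\le C\|\eta\|$.
\item[(iii)] If $s=0$, then $x$ is $C\|\eta\|$-stationary.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f_s=f-s\inner a\cdot$, $g_s=g(\cdot+sb)$ and $\zeta=\zeta(z)$. From~\eqref{eq:zw} and~\eqref{eq:inexact} we obtain
\begin{equation}\label{eq:basic}
\zeta\in\partial g_s(x+w),\qquad P_{\T_x}(\nabla f_s(x)+\zeta)=-\frac\eta\mu,\qquad
\|w-\eta\|\le\min\Big\{\frac{\|\eta\|^2}{8\mu L_g},\ \|\eta\|\Big\}.
\end{equation}
In particular $\|w\|\le2\|\eta\|$, which proves (iii). The middle identity also shows that $\|\eta\|$ is uniformly bounded.

By Lipschitz continuity and the subgradient inequality,
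\[
g_s(x+\eta)-g_s(x)\le L_g\|w-\eta\|+\inner\zeta w\le\inner\zeta\eta+2L_g\|w-\eta\| .
\]
Together with~\eqref{eq:basic}, this gives
\begin{equation}\label{eq:model}
\inner{\nabla f_s(x)}\eta+g_s(x+\eta)-g_s(x)\le-\frac3{4\mu}\|\eta\|^2 .
\end{equation}
Since $R$ is smooth and $\eta$ is bounded, the velocity of the curve $t\mapsto R_x(t\eta)$ equals $\eta+O(t\|\eta\|^2)$ on $[0,1]$, uniformly. Integrating along this curve and using Assumption~\ref{as1}, we find for $t\in[0,1]$ that
\[
R_x(t\eta)=x+t\eta+O(t^2\|\eta\|^2),\qquad
f_s(R_x(t\eta))=f_s(x)+t\inner{\nabla f_s(x)}\eta+O(t^2\|\eta\|^2).
\]
The function $g_s$ is convex and Lipschitz, so~\eqref{eq:model} yields
\[
F_s(R_x(t\eta))\le F_s(x)-\frac{3t}{4\mu}\|\eta\|^2+C_1t^2\|\eta\|^2
\]
with a uniform constant $C_1>0$. Thus~\eqref{eq:armijo} holds for every $\alpha\le\min\{1,5/(8\mu C_1)\}$, and (i) follows.

For (ii), note that $\chi_s(z)=r(x+w)$, so $\|\chi_s(z)-x\|\le2C_r\|\eta\|$ by~\eqref{eq:r}. The second component of $\Psi_s(z)$ is $x+w-\chi_s(z)$, which is therefore $O(\|\eta\|)$. The first component is the value at $\chi_s(z)$ of the map $x'\mapsto P_{\T_{x'}}(\nabla f_s(x')+\zeta)$. This map is Lipschitz on $\M$ with a uniform constant, and its value at $x$ is $-\eta/\mu$.
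\end{proof}

The functions $F_s$ are uniformly bounded on $\M$. Hence Lemma~\ref{lem:descent}(i) implies that, among any $N$ consecutive descent steps for the same $F_s$,
\begin{equation}\label{eq:mineta}
\min\|\eta\|=O(N^{-1/2}),
\end{equation}
uniformly in $u$, $s$ and the starting point.

Lemma~\ref{lem:extrap} is the key estimate. The region in which the Gauss--Newton map is known to converge shrinks like a power of $s$. The lemma shows that the extrapolation error shrinks like a higher power.

\begin{lemma}\label{lem:extrap}
Suppose that Assumption~\ref{as2} holds and that $u$ is regular, and use the notation of Theorem~\ref{thm:branches}. Let $p\ge2K+4$ be a multiple of $m$. There are $\bar s\in(0,s_0)$ and $C>0$ such that, if $0<s\le\bar s$ and
\begin{equation}\label{eq:inv}
\|z-z_l(s)\|\le s^{K+2},
\end{equation}
then $\|\chi_s(z)-\bar x_l\|\le Cs^{1/p}$, and the output of Algorithm~\ref{alg:ex} satisfies
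\[
\|z^+-z_l(s^2)\|\le(s^2)^{K+2}.
\]
\end{lemma}

\begin{proof}
The constants below may depend on $u$ and $p$, but not on $s$ or $z$. There are finitely many indices $l$, so we may fix one. Since $m$ divides $p$, the curve $\gamma(t)=z_l(t^p)$ is analytic at $0$. Its derivatives up to order $p^2+1$ are thus bounded on an interval $[0,\bar\tau]$. Let $s$ be so small that $\tau=s^{1/p}\le\bar\tau$. By~\eqref{eq:r} and the nonexpansiveness of $\Prox$,
\[
\|\chi_s(z)-\bar x_l\|\le C_r\big(\|z-\gamma(\tau)\|+\|\gamma(\tau)-\gamma(0)\|+s\|b\|\big)\le C\tau .
\]
This is the first claim.

Next we bound the errors at the nodes. For small $s$ we have $s/2\le s_i=s(1-is^p)^p\le s$ and
\[
\|z-\gamma(\tau_i)\|\le s^{K+2}+Cp^2\tau s^p\le2s^{K+2}\le s_i^{K+1}.
\]
Note that $\gamma(\tau_i)=z_l(s_i)$. By Theorem~\ref{thm:branches}(ii), an application of $G_{s_i}$ replaces the scaled error $s_i^{-K}\|\cdot-\gamma(\tau_i)\|$ by at most its square, as long as this scaled error is at most $1$. Initially it is at most $s_i$. After $\lceil\log_2(3p^3)\rceil$ applications we therefore have
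\begin{equation}\label{eq:node}
\|\hat z_i-\gamma(\tau_i)\|\le s^{3p^3}.
\end{equation}

Let $Q$ be the polynomial of degree at most $p^2$ that interpolates $\gamma$ at $\tau_0,\dots,\tau_{p^2}$. These nodes and the point $\tau^2$ lie in $[0,\tau]$. The interpolation error formula, applied to each coordinate, gives
\[
\|Q(\tau^2)-\gamma(\tau^2)\|\le C\prod_{i=0}^{p^2}|\tau^2-\tau_i|\le C\tau^{p^2+1}=C\tau s^p .
\]
Distinct nodes are at least $\tau s^p$ apart. Hence each Lagrange weight in Algorithm~\ref{alg:ex} has absolute value at most $(s^{-p})^{p^2}=s^{-p^3}$. By~\eqref{eq:node}, it follows that $\|z^+-Q(\tau^2)\|\le(p^2+1)s^{2p^3}$. Since $\gamma(\tau^2)=z_l(s^2)$, we conclude that for small $s$
\[
\|z^+-z_l(s^2)\|\le C\tau s^p+(p^2+1)s^{2p^3}\le s^p\le(s^2)^{K+2}.\qedhere
\]
\end{proof}

The next lemma shows that the test~\eqref{eq:test} by itself forces fast convergence, whether or not the current pair $(u,p)$ meets the hypotheses of Lemma~\ref{lem:extrap}.

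\begin{lemma}\label{lem:last}
Suppose that the loop in Step~\ref{st:loop} is never left in some round. Then $x_k$ converges to a stationary point $x_*$ with $F(x_*)\le F(x_0)$. Moreover, there is $c>0$ such that for all large $k$ the point $x_k$ is $\exp(-c2^k)$-stationary and
\begin{equation}\label{eq:rate}
\|x_k-x_*\|+|F(x_k)-F(x_*)|\le\exp(-c\,2^k).
\end{equation}
\end{lemma}

\begin{proof}
Let $j$ be this round, and put $\beta=\delta_j^{1/(2p_j)}\in(0,1)$. For some fixed $k_1$, the $i$-th point accepted in the loop is $x_{k_1+i}$. It belongs to the parameter value $\delta_j^{2^i}$. By~\eqref{eq:cert} and the first condition in~\eqref{eq:test}, it is $2\delta_j^{2^i}$-stationary.

The second condition in~\eqref{eq:test} gives $\|x_{k_1+i+1}-x_{k_1+i}\|\le\beta^{2^i}$ for $i\ge1$. Hence $x_k$ converges to a point $x_*\in\M$, and $\|x_{k_1+i}-x_*\|\le\beta^{2^i}/(1-\beta)$. The limit is stationary. The third condition gives $F(x_*)\le F(y)\le F(x_0)$. Since $F$ is Lipschitz on $\M$, the stated rates hold for any $c\in(0,2^{-k_1}\log(1/\beta))$.
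\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as1} hold, and let $\{x_k\}$ be generated by Algorithm~\ref{alg:main} from any $x_0\in\M$ with any $\mu>0$.
\begin{itemize}
\item[(i)] For every schedule, all accumulation points of $\{x_k\}$ are stationary. As $\epsilon\to0$, an $\epsilon$-stationary iterate is produced within $O(\epsilon^{-2})$ descent steps and $O(d\log^4(1/\epsilon))$ residual evaluations.
\item[(ii)] Suppose also that Assumption~\ref{as2} holds and that the schedule is admissible. Then only finitely many descent steps are taken, and the whole sequence converges to a stationary point $x_*$ with $F(x_*)\le F(x_0)$ at the R-quadratic rate~\eqref{eq:rate}. After $O(\log\log(1/\epsilon))$ evaluations of $F$ and of the residual, and as many least-squares solves, all iterates are $\epsilon$-stationary and lie within $\epsilon$ of $x_*$.
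\end{itemize}
In particular, with the deterministic schedule above, (ii) holds for every instance of Problem~\eqref{prob} in which $f$ is semialgebraic or real analytic.
\end{theorem}

\begin{proof}
(i) If some round never ends, the first claim follows from Lemma~\ref{lem:last}. Suppose that every round ends. The descent steps of Step~\ref{st:descent}, taken over all rounds, form a single run on $F$. By Lemma~\ref{lem:descent}(i), their directions satisfy $\sum\|\eta\|^2<\infty$. By Lemma~\ref{lem:descent}(iii), their base points are $C\|\eta\|$-stationary. The points recorded in Step~\ref{st:accept} of round $j$ are $2\delta_j^2$-stationary by~\eqref{eq:cert} and~\eqref{eq:test}. Thus $x_k$ is $\epsilon_k$-stationary with $\epsilon_k\to0$, and every accumulation point is stationary.

By~\eqref{eq:mineta}, there is an index $j_\epsilon$ with $2^{j_\epsilon}=O(\epsilon^{-2})$ such that Step~\ref{st:descent} of round $j_\epsilon$, if it is reached, records an $\epsilon$-stationary point. Up to that moment $O(\epsilon^{-2})$ descent steps are taken. In any round, the $i$-th accepted point is $2\cdot4^{-2^i}$-stationary. So, until an $\epsilon$-stationary point is recorded, each round calls Algorithm~\ref{alg:ex} at most $O(\log\log(1/\epsilon))$ times. Since $p_j\le j\le j_\epsilon=O(\log(1/\epsilon))$, the number of residual evaluations is
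\[
O\big(d\,j_\epsilon^3\,\log(2j_\epsilon)\,\log\log(1/\epsilon)\big)=O\big(d\log^4(1/\epsilon)\big).
\]

(ii) It suffices to show that some round never ends. Lemma~\ref{lem:last} then gives the convergence and the rate. The cost bound follows because $p$ is fixed in that round, so each further iterate needs a bounded number of evaluations and least-squares solves.

Suppose, to the contrary, that every round ends. Let $u$ be the regular direction given by admissibility. Take $m,K,K'$ and $z_1,\dots,z_L$ from Theorem~\ref{thm:branches}, and fix a multiple $p\ge2K+4$ of $m$. The set $\mathcal J=\{j:(u_j,p_j)=(u,p)\}$ is infinite. Below, $j$ tends to infinity within $\mathcal J$. Let $y_j$ be the value of $y$ after Step~\ref{st:descent} of round $j$. The values $F(y_j)$ decrease to a finite limit $F_\infty$.

We first show that the loop starts close to one of the curves $z_l$. Let $z^{(j)}$ be the vector chosen in Step~\ref{st:pert}, and let $\tilde x_j$ be the base point of the corresponding descent step. By~\eqref{eq:mineta} and Lemma~\ref{lem:descent}(ii),
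\begin{equation}\label{eq:start}
\|\chi_{\delta_j}(z^{(j)})-\tilde x_j\|+\|\Psi_{\delta_j}(z^{(j)})\|=O(2^{-j/2}).
\end{equation}
We have $\delta_j\to0$ and $2^{-j/2}=o(\delta_j^{K'})$. For large $j$, Theorem~\ref{thm:branches}(iii) therefore gives an index $l(j)$ such that~\eqref{eq:inv} holds with $(z,s,l)=(z^{(j)},\delta_j,l(j))$.

Next we compare the value at the endpoint of this curve with $F(y_j)$. The descent steps give $F_{\delta_j}(\tilde x_j)\le F_{\delta_j}(y_j)$, and $F_s\to F$ uniformly on $\M$ as $s\to0$. Thus $F(\tilde x_j)\le F_\infty+o(1)$. By~\eqref{eq:start} and Lemma~\ref{lem:extrap}, $\|\tilde x_j-\bar x_{l(j)}\|\to0$. Hence $F(\bar x_{l(j)})\le F_\infty+o(1)$. The left-hand side takes only finitely many values, so
\begin{equation}\label{eq:value}
F(\bar x_{l(j)})\le F_\infty\le F(y_j)\qquad\text{for all large }j\in\mathcal J .
\end{equation}

Now fix a large $j\in\mathcal J$ and put $l=l(j)$. By Lemma~\ref{lem:extrap} and induction, every pair $(z,s)$ that occurs in the loop of round $j$ satisfies~\eqref{eq:inv}, and so does the pair $(z^+,s^2)$ computed from it. Theorem~\ref{thm:branches}(ii) gives
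\[
\|\Psi_{s^2}(z^+)\|\le(s^2)^{-K}(s^2)^{K+2}\le s^2 .
\]
By Lemma~\ref{lem:extrap}, both $x=\chi_s(z)$ and $x^+=\chi_{s^2}(z^+)$ lie within $Cs^{1/p}$ of $\bar x_l$. With~\eqref{eq:value} and the Lipschitz continuity of $F$, this yields
\[
\|x^+-x\|\le C's^{1/p},\qquad F(x^+)\le F(y_j)+C's^{1/p},
\]
where $C'$ does not depend on $j$ or $s$. If $j$ is large enough, then $C's^{1/p}\le s^{1/(2p)}$ for all $s\le\delta_j$. So~\eqref{eq:test} holds at every pass through the loop, and round $j$ never ends. This is a contradiction.
\end{proof}

\section{A Lower Bound}\label{sec:lower}

In this section we show that the order $\log\log(1/\epsilon)$ in Theorem~\ref{thm:main}(ii) cannot be improved. By a \emph{first-order method} we mean a rule that selects query points $x_1,x_2,\ldots\in\M$, where $x_{k+1}$ is a Borel function of the answers $(f(x_i),\nabla f(x_i))_{i\le k}$. Points that the method outputs are counted as queries, and all other computations are free. Note that Algorithm~\ref{alg:main} evaluates $f$ and $\nabla f$ only on $\M$. We write $\grad f(x)=P_{\T_x}\nabla f(x)$.

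\begin{theorem}\label{thm:lower}
Let $\dim\M\ge1$ and $g=0$. For every first-order method there are a function $f$, real analytic on an open cube containing $\M$, and a constant $C$ such that
\[
\|\grad f(x_k)\|\ge\exp(-C\,3^k)\qquad\text{for all }k\ge1 .
\]
On this instance the method needs at least $\log_3\log(1/\epsilon)-O(1)$ queries to reach an $\epsilon$-stationary point.
\end{theorem}

For $\M=\mathcal F_v$ with $2\le q\le n$, this instance satisfies Assumptions~\ref{as1} and~\ref{as2}.

\begin{proof}
Choose $\varrho>\max_{x\in\M}\|x\|$ and let
\[
f(x)=\sum_\alpha\xi_\alpha\,(x/\varrho)^\alpha,
\]
where $\alpha$ runs over all multi-indices and the $\xi_\alpha$ are independent standard normal variables. Almost surely the series converges absolutely and locally uniformly on $(-\varrho,\varrho)^d$, so $f$ is analytic there. Each value or directional derivative of $f$ at a point of $\M$ has the form $\sum_\alpha\xi_\alpha h_\alpha$ with $h\in\ell^2$.

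Fix a Borel field $t(x)$ of unit tangent vectors on $\M$, and let $k\ge0$. Conditionally on the first $k$ answers, the variable $\inner{\nabla f(x_{k+1})}{t(x_{k+1})}$ is normal. Its standard deviation $\sigma_k$ is the distance in $\ell^2$ from its vector $h$ to the span of the vectors of the functionals already observed. This is the usual Gaussian conditioning formula. It remains valid for adaptive queries, by induction, because each query is determined by the earlier answers; see~\cite[Chapter~6]{TWW}.

Consider the polynomial
\[
T(x)=\inner{t(x_{k+1})}{x-x_{k+1}}\prod_{i=1}^k\|x-x_i\|^2 .
\]
It vanishes together with its gradient at $x_1,\dots,x_k$. Its coefficient vector in the basis $(x/\varrho)^\alpha$ is therefore orthogonal to the span above. The $\ell^1$ norm of coefficients is submultiplicative, so this vector has $\ell^2$ norm at most $C_0^{k+1}$, where $C_0\ge1$ depends only on $d$ and $\varrho$. The derivative of $T$ at $x_{k+1}$ along $t(x_{k+1})$ equals $\Pi_k:=\prod_{i\le k}\|x_{k+1}-x_i\|^2$. Hence $\sigma_k\ge C_0^{-k-1}\Pi_k$.

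A normal variable with standard deviation $\sigma$ has absolute value less than $\vartheta\sigma$ with probability at most $\vartheta$. Take $\vartheta=2^{-k-2}$ and sum over $k\ge0$. With probability at least $1/2$ we obtain
\begin{equation}\label{eq:lb}
e_{k+1}:=\|\grad f(x_{k+1})\|\ge2^{-k-2}C_0^{-k-1}\,\Pi_k\qquad\text{for all }k\ge0 .
\end{equation}

Fix an analytic $f$ that satisfies~\eqref{eq:lb}, and let $L_0\ge1$ be a Lipschitz constant of $\grad f$ on $\M$. Put $\bar e_k=\min\{1,e_1,\dots,e_k\}$ and $\lambda_k=-\log\bar e_k\ge0$. By~\eqref{eq:lb} with $k=0$, $\lambda_1$ is finite. Let $k\ge1$. If $e_{k+1}\ge\bar e_k/2$, then $\lambda_{k+1}\le\lambda_k+\log2$. Otherwise
\[
\|x_{k+1}-x_i\|\ge\frac{e_i-e_{k+1}}{L_0}\ge\frac{\bar e_i}{2L_0}\qquad\text{for all }i\le k,
\]
and we insert this into~\eqref{eq:lb}. In both cases
\[
\lambda_{k+1}\le C_1(k+1)+2\sum_{i\le k}\lambda_i
\]
with $C_1$ independent of $k$. The sums $S_k=\sum_{i\le k}\lambda_i$ thus satisfy $S_{k+1}\le3S_k+C_1(k+1)$. Therefore $\lambda_k\le S_k\le C3^k$.
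\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

A safeguarded extrapolation stage strengthens the subsequential guarantee of~\cite{HWGV} to R-quadratic convergence of the whole sequence. This holds on every subanalytic instance, and in particular on every instance of the three clustering models. The asymptotic cost of order $\log\log(1/\epsilon)$ is optimal for the subanalytic class. Degeneracy of the limit affects the constants, but not the form of the rate.

Several questions remain open. It would be useful to bound the order $p$ and the length of the initial phase for structured data such as planted partitions. The dense Gauss--Newton step could perhaps be replaced by one that exploits the sparsity of the iterates. The behavior of the method in finite precision also remains to be studied.

\end{document}
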